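# Beyond Pairs: A Harmonic Law for Training with Observed Tuples to Estimate Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual treatment effect (ITE) model must predict a difference of two outcomes, although each training unit reveals only one. PairNet handles this by fitting the observed difference between a unit and a nearby partner from the other arm. We ask what $k$ partners are worth when they are chosen and weighted jointly. Our measure is *leakage*: how strongly the loss reacts to a smooth error that is shared by both outcome heads and so has no effect on the ITE. With $n$ units in dimension $d$, pairs cannot improve on the rate $n^{-1/d}$, however many are drawn for each unit. We show that $k$ partners placed along a curve, at widely separated distances, achieve $n^{-\gamma_{k,d}}$ up to logarithms, where

$$\gamma_{k,d}=\sum_{j=1}^k\frac1{j(d-1)+1}\ \ge\ \frac{H_k}{d},\qquad H_k=1+\frac12+\dots+\frac1k .$$

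For $k\le d$, no choice of partners and weights has an exponent above $H_k/(d-k+1)$. Once $d$ is large in terms of $k$, the exponent $\gamma_{k,d}$ is exactly optimal. Four partners therefore reach the rate of local linear matching, which uses $d+1$, and eleven reach that of local quadratic matching. For errors with only two derivatives, we find the exact exponent for every $k\le d$. We also prove an oracle inequality for training with the new loss.

## 1. Introduction

Choosing a drug or a discount for an individual requires knowing how the outcome would change with the choice. Observational records show each individual under a single treatment. One can fit the two outcome functions separately and subtract them, or impute the missing outcomes and regress on the imputed differences. PairNet (Nagalapatti et al., 2024) takes a third route. It links each unit, the *anchor*, to a nearby partner with the opposite treatment and penalizes the difference of their prediction errors. An error common to both arms then nearly cancels, as it does in the ITE.

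The cancellation is only as good as the match, and in dimension $d$ the nearest match is about $n^{-1/d}$ away. PairNet can draw several partners per anchor, but its authors report little change between one and five. Each partner enters a separate pair and costs an extra network evaluation. How much could the same budget achieve if the partners worked together?

Standard interpolation suggests that little can be gained below $d+1$ partners, the number needed to reproduce linear functions. That reasoning overlooks the freedom to choose partners from the whole sample. After the first match, one only needs to correct the error in a single direction, and a distant unit that is well aligned can do this. Each further partner extends a curve through the earlier ones, and the $j$-th adds about $1/(jd)$ to the exponent. The harder part is to show that no other configuration does better.

Our contributions are as follows.

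1. We introduce the **Curve loss**. Like the Pair loss, it uses only factual residuals and needs no propensity model or preliminary outcome model. With $k$ partners, its leakage has exponent $\gamma_{k,d}$.
2. We prove **matching lower bounds** over all choices of partners and signed weights. They give the exact exponent for smooth errors in high dimension, and for twice differentiable errors in every dimension $d\ge k$.
3. We prove an **oracle inequality** with leading constant one for the ITE error of the trained model. The extra partners cost at most logarithmic factors in the noise term.

## 2. Problem Statement

We observe $n$ independent copies $(X_i,T_i,Y_i)$, with covariates $X_i\in\mathcal X\subset\mathbb R^d$, $d\ge2$, and treatment $T_i\in\{0,1\}$. The outcome is $Y_i=\mu^*_{T_i}(X_i)+\varepsilon_i$. A model $\mu=(\mu_0,\mu_1)$ has errors $r_0=\mu_0-\mu_0^*$ and $r_1=\mu_1-\mu_1^*$. The square root of its ITE risk is

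$$\mathrm{PEHE}(\mu)=\big(\mathbb E\,[(r_1(X)-r_0(X))^2]\big)^{1/2}.$$

**Assumptions.**

- **A1.** Consistency and unconfoundedness hold, and the propensity score is bounded away from 0 and 1.
- **A2.** $\mathcal X$ is compact and convex, with nonempty interior and diameter at most one. The density of $X$ on $\mathcal X$ lies between two positive constants.
- **A3.** Given $(X_i,T_i)$, the noise $\varepsilon_i$ is centered and $\sigma$-sub-Gaussian.

Neither the density nor the propensity score needs to be continuous.

**Challenges.** Adding one function $f$ to both heads leaves the PEHE unchanged. A training loss can only examine residuals at observed units, and no two units have the same covariates. It will therefore charge the model for $f$, and may accept a wrong treatment effect in order to reduce that charge. We want to make the charge as small as a budget of $k$ partners permits.

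## 3. Related Work

We group earlier work by how it uses neighboring observations.

### 3.1 Neighbors for estimating effects

**Factual and pair losses.** Shalit et al. (2017) bound the ITE risk by factual errors and a distance between the arms. Nagalapatti et al. (2024) bound it by their Pair loss and remainder terms, one of which is proportional to the distance between partners. We start from their loss and determine how far the effect of that distance can be reduced.

**Matching and bias correction.** A fixed number of nearest matches leaves a discrepancy of order $n^{-1/d}$ per unit (Abadie and Imbens, 2006). A fitted regression can correct it (Abadie and Imbens, 2011; Lin et al., 2023). Holzmann and Meister (2024) avoid a preliminary fit by using polynomials of degree $L$ on nearest neighbors. They obtain bias $n^{-(L+1)/d}$ from at least $\binom{d+L}{L}$ neighbors.

**Synthetic controls.** Interpolation on a Delaunay simplex removes linear bias with $d+1$ donors (Abadie and L'Hour, 2021; Opocher, 2026). We describe what is possible between one donor and $d+1$.

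### 3.2 Neighbors for interpolation

**Differences and stencils.** Contrasts that cancel polynomials along a line are classical (Gasser et al., 1986). Correcting a close pair with more distant points is also an idea from difference-based variance estimation. Davydov and Schaback (2016) determine optimal rates for scaled copies of a fixed stencil in terms of polynomial exactness. Our stencils have $k$ different scales and need not be exact even for linear functions.

**Selected neighborhoods.** Li and Lu (1999) compare a query with lines through pairs of examples. In kriging, some distant sites are known to be more useful than close ones (Stein et al., 2004; Gramacy and Apley, 2015). The closest precedent for our geometry is an experiment of Gramacy and Haaland (2014, Section 3.2). With a Gaussian kernel and almost no noise, their first dozen or so greedily selected sites follow an arc out of the target. We know of no earlier optimal rates for such selections from a random sample.

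## 4. The Curve Loss

A **contrast** $\Delta$ consists of an anchor $i$ and real weights $w_j$ that sum to one. The weights are supported on at most $k$ units of the opposite arm. The contrast acts on a vector $v\in\mathbb R^n$ by

$$\Delta(v)=v_i-\sum_j w_jv_j ,$$

and on a function through its values at $X_1,\dots,X_n$. Let $R_i=Y_i-\mu_{T_i}(X_i)$ be the factual residuals. A **$k$-partner loss** is

$$L(\mu)=\sum_\Delta\omega_\Delta\,\Delta(R)^2,\qquad \omega_\Delta\ge0,\quad\sum_\Delta\omega_\Delta=1,$$

where the contrasts at any one anchor have total weight at most $2/n$. The contrasts and their weights may depend on all covariates, all treatments and independent randomness. We call these variables the *design*.

For a fixed embedding, PairNet's objective is a 1-partner loss. This holds for any temperature and any number of sampled pairs, including its default trimming of 10% of the pairs.

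**An illustration with two partners.** Take a first partner at distance $h_1\approx n^{-1/d}$. Take a second at distance $h_2\gg h_1$, within $h_2^2$ of the line through the anchor and the first partner. The three units lie on a parabola of bounded curvature, so extrapolating along it to the anchor has error $O(h_1h_2)$. The region available to the second partner has volume about $h_2^{2d-1}$. We can therefore take $h_2\approx n^{-1/(2d-1)}$, which in high dimension raises the exponent by half.

**The general construction.** By convexity, there is $c>0$ such that every $x\in\mathcal X$ has a unit vector $e_x$ with

$$x+te_x+y\in\mathcal X\quad\text{whenever }0\le t\le c,\ y\perp e_x,\ |y|\le2ct. \tag{1}$$

One can point $e_x$ at the center of an inscribed ball. We use $(t,y)$ as coordinates around each anchor. Put

$$a_j=j(d-1)+1,\qquad h_j=(n^{-1}\log^2n)^{1/a_j}.$$

> **Algorithm 1: Curve loss**
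>
> Split the units by index into $k+1$ folds of nearly equal size. For each anchor $i$, lying in fold $l$, start with $P_0=0$.
>
> 1. For $j=1,\dots,k$:
>    - In fold $l+j$ modulo $k+1$, take the first opposite-arm unit $(t_j,y_j)$ in the tube
>    $$U_{ij}=\{(t,y):h_j\le t\le2h_j,\ |y-P_{j-1}(t)|\le c\,h_j^{\,j}\}.$$
>    - Let $P_j$ be the vector polynomial of degree at most $j$ through $(0,0),(t_1,y_1),\dots,(t_j,y_j)$.
> 2. Give partner $j$ the weight $w_j=\prod_{m\ne j}t_m/(t_m-t_j)$, where $m$ runs over $1,\dots,k$.
>
> If a tube is empty, use any single opposite-arm partner instead. Average the $n$ squared contrasts.

The search makes at most one pass over the data per anchor. For large $n$, the first weight is close to one and the others are close to zero.

## 5. ITE Risk Bounds for $k$ Partners

**Notation.** The norm $\|f\|_{C^s}$ is the largest supremum on $\mathcal X$ of a partial derivative of order at most $s$. We fix $k$, $d$ and $s$ and let $n\to\infty$. Constants in $\lesssim$ and $O(\cdot)$ may depend on these and on A1–A2, and $\tilde O(\cdot)$ also hides powers of $\log n$. "With high probability" (w.h.p.) means with probability tending to one.

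**Definition 5.1.** The *leakage* of a loss is

$$\mathrm{Leak}(f)=\Big(\sum_\Delta\omega_\Delta\,\Delta(f)^2\Big)^{1/2},\qquad \mathrm{Leak}_s=\sup_{\|f\|_{C^s}\le1}\mathrm{Leak}(f).$$

Leakage is the resolution at which a loss can rank models by their ITE error. To state this, let $\bar L(\mu)=\mathbb E[L(\mu)-L(\mu^*)\mid\text{design}]$. Let $\|g\|_\omega$ be the root mean square of $g$ over the anchors, weighted by $\omega$.

**Lemma 5.2.**

(i) If $\|r_0\|_{C^s},\|r_1\|_{C^s}\le K$, then $\big|\bar L(\mu)^{1/2}-\|r_1-r_0\|_\omega\big|\le\sqrt2\,K\,\mathrm{Leak}_s$.

(ii) Let $0<\theta<\mathrm{Leak}(f)$. Then $\bar L$ strictly prefers $(\mu_0^*,\mu_1^*+\theta)$, whose PEHE is $\theta$, to $(\mu_0^*+f,\mu_1^*+f)$, whose PEHE is zero.

The proof is in Appendix A.1. Our main result follows.

**Theorem 5.3 (Harmonic law).** Let $\gamma_{k,d}=\sum_{j=1}^k1/a_j$. Fix $\nu>0$ and an integer $s\ge1$, however large. The following hold w.h.p.

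(a) For all $k\ge1$ and $d\ge2$, the Curve loss has $\mathrm{Leak}_k=\tilde O(n^{-\gamma_{k,d}})$.

(b) If $d\ge k$, every $k$-partner loss has $\mathrm{Leak}_s\ge n^{-H_k/(d-k+1)-\nu}$.

(c) If $d\ge4k^5k!$, every $k$-partner loss has $\mathrm{Leak}_s\ge n^{-\gamma_{k,d}-\nu}$.

The proofs are in Appendices A.2–A.4. Both lower bounds construct a polynomial that vanishes at the partners and is not too small at the anchor. It is a product over the blocks of a partition of the partners. Averaging over partitions produces the harmonic number.

With only two derivatives, the answer takes a different form.

**Theorem 5.4 (Two derivatives).** For $2\le k\le d$, let

$$\beta_{k,d}=\frac1d\left(2-\prod_{j=1}^{k-1}\frac{d-j}{2d-j}\right).$$

W.h.p., some $k$-partner loss has $\mathrm{Leak}_2=\tilde O(n^{-\beta_{k,d}})$. For each $\nu>0$, w.h.p. every $k$-partner loss has $\mathrm{Leak}_2\ge n^{-\beta_{k,d}-\nu}$.

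The proof is in Appendix A.5. The formula equals $1/d$ at $k=1$ and first reaches the local linear exponent $2/d$ at $k=d+1$. Each added partner closes more than half of the remaining gap.

The next result shows that the gain survives training on noisy outcomes.

**Theorem 5.5 (Oracle inequality).** Let $\mathcal F$ be a finite, nonrandom class of models, possibly depending on $n$. Suppose $\|r_0\|_{C^k},\|r_1\|_{C^k}\le K$ throughout $\mathcal F$. W.h.p., a minimizer $\hat\mu$ of the Curve loss over $\mathcal F$ satisfies

$$\mathrm{PEHE}(\hat\mu)\le\min_{\mu\in\mathcal F}\mathrm{PEHE}(\mu)+\tilde O\left(Kn^{-\gamma_{k,d}}+(K+\sigma)\sqrt{\frac{\log(2|\mathcal F|)}n}\right).$$

The proof is in Appendix A.6. No model in $\mathcal F$ needs to approximate either outcome function well.

### 5.1 Comparison with existing methods

**Remark (Pairs).** Theorem 5.3(b) with $k=1$ and Lemma 5.2 show that PairNet can misrank models at the scale $n^{-1/d-o(1)}$, however many pairs it samples. Using its default budget of three partners jointly gives an exponent of at least $11/(6d)$. When $d=3$, two partners already give $8/15>1/2$, so the parametric term dominates in Theorem 5.5.

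**Remark (Local polynomials).** The table shows the number of partners used to reach a given rate.

| Leakage | Polynomial reproduction | Value at $d=25$ | Curve loss, any $d$ |
|---|---|---|---|
| $n^{-2/d}$ | $d+1$ | 26 | 4 |
| $n^{-3/d}$ | $\binom{d+2}2$ | 351 | 11 |
| $n^{-4/d}$ | $\binom{d+3}3$ | 3276 | 31 |

By Theorem 5.3(b), the last column is minimal for all large $d$. The Curve loss uses more derivatives than the local polynomial it replaces. Theorem 5.4 shows that some extra smoothness is necessary, already for the first row.

**Remark (Gaussian processes).** Nagalapatti et al. motivate their loss with functions drawn from a Gaussian process with an RBF kernel $\mathcal K$. Given noiseless values on a set $S$, the posterior standard deviation at $x$ is $\sup\{g(x):g|_S=0,\ \|g\|_{\mathcal H}\le1\}$, where $\mathcal H$ is the kernel's Hilbert space. This space embeds in $C^k$ and contains $p(\cdot-x)\mathcal K(\cdot,x)$ for every polynomial $p$. The pointwise estimates in Appendices A.2–A.4 therefore give the same exponents for kriging from the best $k$ of $n$ random sites.

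## 6. Conclusion

We determined how much a fixed budget of observed partners can improve the agreement between a training loss and the ITE risk. Used in separate pairs, additional partners leave the exponent unchanged. Used jointly on smooth errors in high dimension, they multiply it by about $H_k$, and a sequential search along a curve is optimal. With two derivatives, the corresponding factor is about $2-2^{1-k}$.

# Appendix

## A. Theoretical Analysis

We write $\gamma=\gamma_{k,d}$. Given nodes $t_0=0,t_1,\dots,t_k$, let $N_j(t)=\prod_{m=0}^{j-1}(t-t_m)$. Square brackets, as in $g[t_0,\dots,t_j]$, denote divided differences.

### A.1 Proof of Lemma 5.2

Let $r$ be the vector with entries $r_{T_i}(X_i)$. Since $R=\varepsilon-r$ and the noise is centered, $\bar L(\mu)=\sum_\Delta\omega_\Delta\Delta(r)^2$. A contrast anchored at $i$ satisfies

$$\Delta(r)=(2T_i-1)(r_1-r_0)(X_i)+\Delta(r_{1-T_i}).$$

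The weighted mean square of the last term is at most $\mathrm{Leak}(r_0)^2+\mathrm{Leak}(r_1)^2$. The triangle inequality gives (i). In (ii), the two values of $\bar L$ are $\theta^2$ and $\mathrm{Leak}(f)^2$. ∎

### A.2 Proof of Theorem 5.3(a)

Write $P_j=P_{j-1}+b_jN_j$. Since $h_{j-1}/h_j\to0$, we have $N_j(t_j)\asymp h_j^j$. The tube condition then gives

$$|b_1|\le c,\qquad |b_j|\lesssim1. \tag{2}$$

Hence $|P_j(t)|\le ct+O(h_kt)$ on $[0,2h_k]$. By (1), for large $n$ every tube lies in $\mathcal X$, and so does the arc $t\mapsto(t,P_k(t))$ over this interval.

Each tube has volume of order $h_j^{1+j(d-1)}=n^{-1}\log^2n$, and is determined by folds other than the one being searched. By A1–A2, it has no eligible unit with probability $e^{-\Omega(\log^2n)}$. So all searches succeed w.h.p.

Let $\|f\|_{C^k}\le1$, and let $g(t)$ be the value of $f$ along the arc. By (2), $|g^{(k)}|\lesssim1$. The $w_j$ are the Lagrange weights for evaluation at zero. They therefore sum to one, and

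$$|\Delta(f)|=\big|g[0,t_1,\dots,t_k]\big|\prod_{j=1}^kt_j\lesssim\prod_{j=1}^kh_j=\tilde O(n^{-\gamma}).\qquad∎$$

### A.3 Proof of Theorem 5.3(b)

Condition on an anchor and move it to the origin. The other covariates are independent, with bounded density in the unit ball. All estimates below are uniform in the anchor's position.

For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. For a finite subset $S$ of the unit ball, define

$$\mathcal E(S)=\max\{|p(0)|:\deg p\le|S|,\ \|p\|\le1,\ p|_S=0\},\qquad\rho(S)=\operatorname{dist}(0,\operatorname{aff}S).$$

In particular $\mathcal E(\emptyset)=1$. For disjoint nonempty $S$ and $S'$,

$$\mathcal E(S\cup S')\ge\mathcal E(S)\,\mathcal E(S'),\qquad\mathcal E(S)\gtrsim\rho(S). \tag{3}$$

The first inequality follows by multiplying polynomials. For the second, use the affine function with unit gradient that vanishes on $S$ and equals $\rho(S)$ at the origin.

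**Lemma A.1 (Reduction to one anchor).** Suppose that, w.h.p. for a given anchor, every set $S$ of $k$ other units has $\mathcal E(S)\ge\epsilon$. Then w.h.p. every $k$-partner loss has $\mathrm{Leak}_s\gtrsim\epsilon$.

*Proof.* Call an anchor with this property typical. By Markov's inequality, w.h.p. at most $n/4$ anchors are atypical. Typical anchors then carry at least half the weight of any loss.

Take a contrast at a typical anchor $i$, and pad its partner set to size $k$ with zero weights. The optimal polynomial gives $|\Delta(p(\cdot-X_i))|\ge\epsilon$. The coefficients of $p(\cdot-X_i)$ are bounded, so $\sum_{|\alpha|\le k}\Delta(x^\alpha)^2\gtrsim\epsilon^2$. Averaging over contrasts shows that some monomial has leakage $\gtrsim\epsilon$. ∎

Let $\operatorname{vol}(S)$ be the $|S|$-dimensional volume of the parallelepiped spanned by $S$. Set $\operatorname{vol}(\emptyset)=1$ and $H_0=0$.

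**Lemma A.2 (Volumes).** Let $k\le d$ and $u=n^{-\theta}$, where $\theta>1/(d-k+1)$. W.h.p., every set of at most $k$ other units has $\operatorname{vol}(S)\ge u^{|S|}$.

*Proof.* Choose $a$ with $1/\theta<a<d-k+1$. The volume is the product of the distances from each point to the span of its predecessors. Each span has codimension at least $d-k+1$, so successive integration gives $\mathbb E\operatorname{vol}(S)^{-a}\lesssim1$. By Markov's inequality and a union bound, the probability of a violation of size $m\ge1$ is $O((nu^a)^m)=o(1)$. ∎

**Lemma A.3 (Peeling).** Let $0<u<1$ and $|S|=m\le k$. Suppose every $S'\subseteq S$ has $\operatorname{vol}(S')\ge u^{|S'|}$.

(i) $\mathcal E(S)\gtrsim u^{H_m}$.

(ii) If $\mathcal E(S)\lesssim u^{H_m-\xi}$ with $\xi\ge0$, then $S$ can be listed as $z_1,\dots,z_m$ with $u^{1/j+m!\xi}\lesssim|z_j|\lesssim u^{1/j-m!\xi}$.

*Proof.* We use induction on $m$, the case $m=0$ being trivial. The point of $\operatorname{aff}S$ nearest the origin is an affine combination of $S$. Some $z\in S$ has a coefficient of at least $1/m$ in it. Therefore

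$$\rho(S)\ge\frac1m\operatorname{dist}\big(z,\operatorname{span}(S\setminus\{z\})\big)=\frac{\operatorname{vol}(S)}{m\operatorname{vol}(S\setminus\{z\})}. \tag{4}$$

Remove $z$ and repeat. This gives a chain $S=S_m\supset\dots\supset S_1$ with $|S_j|=j$. The numbers $\rho_j=\rho(S_j)$ satisfy $\prod_j\rho_j\ge u^m/m!$. By (3) and the induction hypothesis,

$$\mathcal E(S)\gtrsim\rho_j\,\mathcal E(S\setminus S_j)\gtrsim\rho_j\,u^{H_{m-j}},\qquad j=1,\dots,m. \tag{5}$$

Multiplying these $m$ inequalities and using $m+\sum_{i=0}^{m-1}H_i=mH_m$ proves (i).

Under the hypothesis of (ii), inequality (5) gives $\rho_j\lesssim u^{H_m-H_{m-j}-\xi}$ for every $j$. Combining this with the lower bound on $\prod_j\rho_j$ gives

$$u^{1/m+(m-1)\xi}\lesssim\rho_1\lesssim u^{1/m-\xi}.$$

Let $z_m$ be the point of $S_1$, so that $|z_m|=\rho_1$. Then $\mathcal E(S\setminus S_1)\lesssim\mathcal E(S)/\rho_1\lesssim u^{H_{m-1}-m\xi}$. Apply the induction hypothesis to $S\setminus S_1$ with $m\xi$ in place of $\xi$. ∎

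Part (b) follows from Lemmas A.1, A.2 and A.3(i), with $\theta$ close enough to $1/(d-k+1)$. ∎

### A.4 Proof of Theorem 5.3(c)

The following lemma uses the fact that a tuple can occur only if each of its initial segments does.

**Lemma A.4 (Counting).** Consider $\tilde O(1)$ deterministic types of ordered $k$-tuples. Suppose each type has positive numbers $\pi_1,\dots,\pi_k$ with the following property. In a tuple of that type, $z_j$ lies in a set of volume $O(\pi_j/n)$ determined by $z_1,\dots,z_{j-1}$. Fix $\nu>0$ and $1/d=\lambda_1\ge\dots\ge\lambda_k>0$. Then w.h.p. every type that occurs in the sample satisfies

$$\prod_j\pi_j^{\lambda_j}\ge n^{-\nu/d}.$$

*Proof.* The expected number of ordered $j$-tuples that meet the first $j$ constraints is $O(\pi_1\cdots\pi_j)$. By a union bound, w.h.p. every type that occurs has $\pi_1\cdots\pi_j\ge n^{-\nu}$ for all $j$. Raise the $j$-th inequality to the power $\lambda_j-\lambda_{j+1}$, with $\lambda_{k+1}=0$, and multiply. ∎

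Part (b) covers $k=1$, so let $k\ge2$. Put $\epsilon=n^{-\gamma-\nu}$, and call a $k$-set *bad* if $\mathcal E(S)\le\epsilon$. Since $\nu$ is arbitrary, Lemma A.1 reduces the claim to showing that w.h.p. a given anchor has no bad set. We show that a bad set must follow a curve, and then count such sets.

**Step 1: scales and coordinates.** Work on the event of Lemma A.2 with $u=n^{-1/(d-k)}$. Put $\xi=kH_k/d\le k^2/d$. Then $\epsilon\le n^{-H_k/d}=u^{H_k-\xi}$, so Lemma A.3(ii) applies to any bad set $S$.

There is a fixed finite set of unit vectors that contains, for any $k$ vectors $z_j$, an $e$ with $|\langle e,z_j\rangle|\gtrsim|z_j|$ for all $j$. Indeed, $k$ sufficiently thin equatorial bands cannot cover the sphere, and we may pass to a fine net.

Choose such an $e$ for $S$ and write $z_j=(t_j,y_j)$, with $t_j=\langle e,z_j\rangle$. Rotation changes polynomial norms by bounded factors. In this subsection set $h_j=|t_j|\asymp|z_j|$, and relabel so that $0<h_1<\dots<h_k$, which is possible almost surely. Define

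$$\Lambda=\epsilon\Big/\prod_jh_j .$$

Applying (3) to singletons gives $\Lambda\gtrsim1$. Lemma A.3(ii) gives $\Lambda\lesssim u^{-(k\cdot k!+1)\xi}$ and $h_k\lesssim u^{1/k-k!\xi}$. Since $d\ge4k^5k!$,

$$\Lambda^kh_k\lesssim u^{1/k-3k^2k!\xi}\le u^{1/(4k)}\to0. \tag{6}$$

Let $P=\sum_{j=1}^kb_jN_j$ be the polynomial with $P(0)=0$ and $P(t_j)=y_j$. Note that $|b_1|=|y_1|/h_1\lesssim1$.

For a unit vector $v\perp e$, put $g=\langle v,P\rangle$. For nonempty $G\subseteq\{1,\dots,k\}$, let $I_G$ be the polynomial of degree less than $|G|$ that interpolates $g$ at the nodes $t_G=(t_i)_{i\in G}$. Then

$$p_{G,v}(t,y)=\langle v,y\rangle-I_G(t)$$

has degree at most $|G|$ and vanishes on $S_G=\{z_i:i\in G\}$. Since $g(0)=0$, the interpolation remainder formula gives

$$|p_{G,v}(0)|=\big|g[0,t_G]\big|\prod_{i\in G}h_i. \tag{7}$$

**Step 2: a rough bound on the curve.** If $b_j\ne0$, take $v=b_j/|b_j|$ and $G=\{1,\dots,j\}$. Then $g[0,t_G]=|b_j|$, and

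$$I_G(t)=\sum_{i<j}\langle v,b_i\rangle N_i(t)+|b_j|\,t_j\,\frac{N_j(t)}t .$$

Use (7) on $G$, use (3) on the remaining singletons, and recall that $\mathcal E(S)\le\epsilon$. This gives

$$|b_j|\lesssim\Lambda\,\|p_{G,v}\|\lesssim\Lambda\Big(1+\sum_{i<j}|b_i|+h_k|b_j|\Big).$$

By (6), the last term can be absorbed on the left. Induction gives $|b_j|\lesssim\Lambda^j\lesssim\Lambda^k$.

**Step 3: a sharper bound in new directions.** Let

$$D_j=\max\big\{1,\operatorname{dist}\big(b_j,\operatorname{span}(b_1,\dots,b_{j-1})\big)\big\}.$$

We claim that every $G$ of size $j$ satisfies

$$\mathcal E(S_G)\gtrsim D_j\prod_{i\in G}h_i. \tag{8}$$

If $D_j=1$, this follows from (3). Otherwise, choose $v$ orthogonal to $b_1,\dots,b_{j-1}$ with $\langle v,b_j\rangle=D_j$. Then $g=D_jN_j+\sum_{i>j}\langle v,b_i\rangle N_i$.

At nodes in $[-h_k,h_k]$, every divided difference of $N_i$ of order less than $i$ is $O(h_k)$. By Step 2 and (6), the divided differences of $g$ of order less than $j$ are therefore $o(1)$, and those of order $j$ are $D_j+o(1)$. Newton's formula gives $\|p_{G,v}\|\lesssim1$, and (7) proves (8).

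By (3) and (8), every partition of $\{1,\dots,k\}$ into blocks $G$ satisfies $\prod_GD_{|G|}\lesssim\Lambda$. Take the geometric mean over the cycle partitions of all $k!$ permutations. The average number of cycles of length $j$ is $1/j$. For the identity permutation, use the better bound $D_1^k\lesssim1$. We obtain

$$\prod_jD_j^{1/j}\lesssim\Lambda^{1-1/k!}. \tag{9}$$

**Step 4: counting.** Round each $h_j$ and $D_j$ up to a power of two, and recompute $\Lambda$. The bounds above change only by constants. The *type* of a bad set consists of $e$ and these rounded values. They lie between fixed powers of $n$, so there are $\tilde O(1)$ types.

Fix a type and the points $z_1,\dots,z_{j-1}$, which determine $b_1,\dots,b_{j-1}$. Then $|t_j|\le h_j$, and

$$y_j=\sum_{i<j}b_iN_i(t_j)+b_jN_j(t_j),\qquad|N_j(t_j)|\lesssim h_j^j.$$

The vector $b_j$ has norm $O(\Lambda^k)$ and lies within $D_j$ of a known subspace of dimension less than $k$. It therefore ranges over a subset of $e^\perp$ of volume $O(D_j^{d-1}\Lambda^{k^2})$. So Lemma A.4 applies with

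$$\pi_j=n\,h_j^{a_j}D_j^{d-1}\Lambda^{k^2},\qquad\lambda_j=1/a_j.$$

We have $(d-1)/a_j\le1/j$ and $k^2\gamma\le k^3/d\le1/k!$. By (9) and $\Lambda\gtrsim1$, the type of any bad set satisfies

$$\prod_j\pi_j^{1/a_j}\lesssim n^\gamma\cdot\frac\epsilon\Lambda\cdot\Lambda^{1-1/k!}\cdot\Lambda^{k^2\gamma}\lesssim n^{-\nu}.$$

For large $n$, this is less than $n^{-\nu/d}$. Hence w.h.p. no bad set occurs. ∎

### A.5 Proof of Theorem 5.4

**Upper bound.** Put $\eta_1=1/d$ and $\eta_{k+1}=0$. Define $\eta_k,\dots,\eta_2$ by

$$d\eta_j+(d-j+1)(\eta_j-\eta_{j+1})=1,\quad\text{equivalently}\quad1-d\eta_j=\frac{d-j+1}{2d-j+1}\,(1-d\eta_{j+1}).$$

Then $\eta_1>\dots>\eta_k>0$ and $\eta_1+\eta_2=\beta_{k,d}$. Here let $h_j=n^{-\eta_j}\log n$ and $\theta_j=n^{\eta_{j+1}-\eta_j}$.

Discard the anchors within $4h_k$ of the boundary. W.h.p. there are $o(n)$ of them. Weight the others equally, and search successive folds as in Algorithm 1, with the anchor at the origin.

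First choose a partner with $|z_1|\le h_1$. Let $V_j=\operatorname{span}(z_2,\dots,z_j)$, with $V_1=\{0\}$, and let $g_j$ be the component of $z_1$ orthogonal to $V_j$. It is almost surely nonzero. For $j\ge2$, choose

$$z_j=v+t\,\frac{g_{j-1}}{|g_{j-1}|}+y,\qquad|v|\le h_j,\quad h_j\le t\le2h_j,\quad|y|\le\theta_jh_j,$$

where $v\in V_{j-1}$ and $y$ is orthogonal to both $V_{j-1}$ and $g_{j-1}$. This region has volume of order $h_j^d\theta_j^{d-j+1}=n^{-1}\log^dn$. So does the ball for $z_1$. All searches therefore succeed w.h.p.

The construction gives $|g_j|\le\theta_j|g_{j-1}|$. Hence $|g_{j-1}|\le h_1h_2/h_j$ for $2\le j\le k$, and $|g_k|\le h_1h_2$.

Each $z_j/h_j$ with $j\ge2$ has bounded norm and is at distance at least one from $V_{j-1}$. These vectors thus form a basis of $V_k$ with bounded condition number. The vector $g_{j-1}-g_j$ lies in $V_j$ and has norm at most $|g_{j-1}|$. Expanding it in this basis and summing over $j$ gives

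$$z_1-g_k=\sum_{j=2}^k\alpha_jz_j,\qquad|\alpha_j|\lesssim h_1h_2/h_j^2=o(1).$$

Normalize $(1,-\alpha_2,\dots,-\alpha_k)$ to sum to one, and use the result as the weights. For $\|f\|_{C^2}\le1$, Taylor's theorem gives

$$|\Delta(f)|\lesssim|g_k|+h_1^2+\sum_{j\ge2}|\alpha_j|h_j^2\lesssim h_1h_2=\tilde O(n^{-\beta_{k,d}}).$$

**Lower bound at one anchor.** Order any $k$ partners by distance from the anchor. Now put

$$h_j=|z_j|,\quad h_{k+1}=1,\quad\rho_j=\rho(\{z_1,\dots,z_j\}),\quad M=\max_{j\le k}\rho_jh_{j+1}.$$

By Lemma A.2 and (4), w.h.p. all these numbers exceed a fixed negative power of $n$. Rounding the $h_j$ and $\rho_j$ to powers of two therefore gives $\tilde O(1)$ types.

Given $z_1,\dots,z_{j-1}$ with $j\ge2$, project orthogonally along the directions of their affine hull. The image space has dimension $d-j+2$, and the hull becomes a point $q$ with $|q|=\rho_{j-1}\le h_j$. The number $\rho_j$ is the distance from the origin to the line through $q$ and the image of $z_j$. That image therefore lies within $2h_j\rho_j/\rho_{j-1}$ of the line $\mathbb Rq$. So Lemma A.4 applies with $\pi_1=n\rho_1^d$ and, for $j\ge2$,

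$$\pi_j=n\,h_j^d\,(\rho_j/\rho_{j-1})^{d-j+1}\lesssim n\,M^d\,\rho_j^{\,d-j+1}\,\rho_{j-1}^{-(2d-j+1)}.$$

Let $m_j=\prod_{i=1}^{j-1}\frac{d-i}{2d-i}$ and $\lambda_j=m_j/(d-j+1)$. The $\lambda_j$ decrease from $\lambda_1=1/d$, and

$$(2d-j)\lambda_{j+1}=m_j,\qquad d\lambda_{j+1}=m_j-m_{j+1}.$$

By the first identity, the powers of $\rho_1,\dots,\rho_{k-1}$ cancel in $\prod_j\pi_j^{\lambda_j}$. By the second, $d\sum_{j\ge2}\lambda_j=1-m_k$, so $\sum_j\lambda_j=\beta_{k,d}$. Since $\rho_k\lesssim M$, w.h.p. every choice of partners satisfies

$$n^{-\nu/d}\lesssim n^{\beta_{k,d}}M^{1-m_k}\rho_k^{m_k}\lesssim n^{\beta_{k,d}}M. \tag{10}$$

**One function for many anchors.** As in Lemma A.1, w.h.p. the anchors where these conclusions hold carry at least half the weight of any loss.

Fix a smooth $\chi$ with $\chi(v)=1$ for $|v|\le\sqrt d$ and $\chi(v)=0$ for $|v|\ge2\sqrt d$. Let $C$ be a large constant. For each dyadic $h\in[n^{-C},1]$ and each $x_0\in h\mathbb Z^d$, form the $d+1$ functions

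$$h^2\chi(v),\ h^2v_1\chi(v),\ \dots,\ h^2v_d\chi(v),\qquad v=(x-x_0)/h.$$

Let $f$ be the sum of all these functions $\varphi$ with independent random signs. Supports have bounded overlap at each scale, so $\|f\|_{C^2}=O(\log n)$. Averaging over the signs gives $\mathbb E\,\Delta(f)^2=\sum_\varphi\Delta(\varphi)^2$.

Take a contrast at one of the anchors above, and let $j$ attain $M$. Choose $h\asymp h_{j+1}$ with $3\sqrt d\,h\le h_{j+1}$, and let $x_0$ be the grid point nearest the anchor. The cutoff $\chi(v)$ equals one at the anchor and zero at partners $j+1,\dots,k$.

Let $p$ be the affine function with unit gradient that vanishes at the first $j$ partners and equals $\rho_j\lesssim h$ at the anchor. Then $hp\chi$ is a combination of the $d+1$ functions at $(h,x_0)$ with bounded coefficients. Moreover, $\Delta(hp\chi)=h\rho_j\asymp M$. Hence $\mathbb E\,\Delta(f)^2\gtrsim M^2$.

Average over contrasts and use (10). Some choice of signs has $\mathrm{Leak}(f)\gtrsim n^{-\beta_{k,d}-\nu/d}$. Dividing by $\|f\|_{C^2}$ finishes the proof. ∎

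### A.6 Proof of Theorem 5.5

We first show that no unit's noise is reused too often.

**Lemma A.5.** W.h.p., Algorithm 1 uses each unit as a partner $\tilde O(1)$ times.

*Proof.* All searches succeed w.h.p., and by symmetry it suffices to treat anchors in fold 0. Let $\ell_j(z)$ count those whose tube $U_{ij}$ is defined and contains $z$. This function depends only on folds $0,\dots,j-1$.

We prove by induction on $j$ that, for each fixed $z$, $\ell_j(z)=\tilde O(1)$ except with probability $e^{-\Omega(\log^2n)}$, uniformly in $z$. Independence and a union bound then give the same conclusion at all units of fold $j$.

Write $(t,y)$ for the coordinates of $z$ around anchor $i$. For $0\le m<j$, let $J_m$ be the set of anchors that have completed $m$ steps and satisfy

$$h_j\le t\le2h_j,\qquad|y-P_{m'}(t)|\le Ch_j^{m'+1}\quad\text{for }0\le m'\le m.$$

By (2), $\ell_j(z)\le|J_{j-1}|$ if $C$ is large enough. Anchors in $J_0$ lie within $O(h_j)$ of $z$, so Chernoff's bound gives $|J_0|=\tilde O(nh_j^d)$. This settles $j=1$.

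For $1\le m<j$, condition on folds $0,\dots,m-1$ and take $i\in J_{m-1}$. In $P_m(t)=P_{m-1}(t)+b_mN_m(t)$, only $b_m$ is undetermined, and $N_m(t)\asymp h_j^m$. Membership in $J_m$ thus confines $b_m$ to a ball of radius $O(h_j)$. This confines the $m$-th partner to a set $U'_{im}\subseteq U_{im}$ of volume $O(h_j^{d-1}h_m^{a_m})=\tilde O(h_j^{d-1}/n)$. Therefore

$$|J_m|\le\sum_{l\in\text{fold }m}W_l,\qquad W_l=\#\{i\in J_{m-1}:X_l\in U'_{im}\}\le\ell_m(X_l).$$

The $W_l$ are conditionally independent, with total mean $\tilde O(|J_{m-1}|h_j^{d-1})$. By the induction hypothesis, truncating them at a suitable power of $\log n$ changes none of them, outside an event of the allowed probability. Chernoff's bound for the truncated variables gives

$$|J_m|=\tilde O\big(1+|J_{m-1}|h_j^{d-1}\big).$$

Iterating, and using $d+(j-1)(d-1)=a_j$, we get $|J_{j-1}|=\tilde O(1+nh_j^{a_j})=\tilde O(1)$. ∎

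Let $A$ be the $n\times n$ matrix whose rows are the contrasts. The weights $w_j$ are bounded because the scales $h_j$ are separated. So $A$ has absolute row sums $O(1)$ and, by Lemma A.5, absolute column sums $\tilde O(1)$. Hence $\|A\|_{\rm op}=\tilde O(1)$ w.h.p.

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm. Then $L(\mu)=\|A(\varepsilon-r)\|_n^2$ and $\bar L(\mu)=\|Ar\|_n^2$. Let $\hat r$ be the error vector of $\hat\mu$, and let $r^\circ$ be that of a model with the smallest PEHE in $\mathcal F$. By A3 and a union bound, w.h.p. every model in $\mathcal F$ satisfies

$$\langle A\varepsilon,A(r-r^\circ)\rangle_n\le\zeta\,\|A(r-r^\circ)\|_n,\qquad\zeta=\sigma\|A\|_{\rm op}\sqrt{2\log(n|\mathcal F|)/n}.$$

Since $\hat\mu$ minimizes $L$,

$$\|A\hat r\|_n^2-\|Ar^\circ\|_n^2\le2\zeta\big(\|A\hat r\|_n+\|Ar^\circ\|_n\big).$$

It follows that $\|A\hat r\|_n\le\|Ar^\circ\|_n+2\zeta$.

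By Lemma 5.2(i) and Theorem 5.3(a), every model in $\mathcal F$ satisfies

$$\big|\|Ar\|_n-\|r_1-r_0\|_n\big|=\tilde O(Kn^{-\gamma}).$$

Finally, $(r_1-r_0)^2$ is at most $4K^2$ and has variance at most $4K^2\,\mathrm{PEHE}(\mu)^2$. Bernstein's inequality and a union bound give, w.h.p. for all $\mu\in\mathcal F$,

$$\big|\|r_1-r_0\|_n-\mathrm{PEHE}(\mu)\big|\lesssim K\sqrt{\log(n|\mathcal F|)/n}.$$

Applying the last two estimates to both $\hat r$ and $r^\circ$ proves the theorem. ∎

## B. Limitations

1. For $k\le d<4k^5k!$, Theorem 5.3 determines the smooth exponent only up to a factor $d/(d-k+1)$. We have not optimized the threshold. For $k>d$ we prove only the upper bound, and for smoothness $2<s<k$ the exact exponent remains open.
2. The lower bounds concern the worst-case behavior of losses that spread their weight over a constant fraction of the anchors. They are not minimax bounds over all estimators. In particular, they do not cover methods that keep only a vanishing fraction of exceptionally close matches (Gao and Han, 2020).
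3. The results are asymptotic, and their constants depend on $k$ and $d$. In high dimension, the scales separate only at very large sample sizes. We report no experiments and make no claim about performance on existing benchmarks.
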